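\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newcommand{\T}{\mathbb T}
\newcommand{\D}{\mathbb D}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title{Global plane attractors of bumps for unimodal kernels\\ and locally analytic firing rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A bump of persistent neural activity can hold the position of a cue in its location and the certainty of the cue in its amplitude. Storing both requires a disc of stationary bumps. Carroll, Josi\'c and Kilpatrick constructed such a disc for a cosine kernel and a piecewise linear firing rate, and computed its linear stability. We study noiseless ring networks with continuous even kernels, and ask when there is a disc whose points are all Lyapunov stable and such that every solution converges to one of them. For the piecewise linear rate with zero threshold and any strictly unimodal kernel, we give necessary and sufficient conditions. For any kernel whose first Fourier mode is positive and strictly dominant, we classify the real analytic germs of firing rates that can occur at the center of such a disc. They are parametrized by an arbitrary even analytic germ vanishing at zero. Linearity is therefore not needed, although the resulting discs may be small. With a separate inhibitory population, the disc of the piecewise linear model remains globally attracting if inhibition is fast enough. When the inhibitory feedback is spatially uniform, we find the exact time constant at which its bumps lose local stability.

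\medskip\noindent\textbf{Keywords} bump attractor $\cdot$ neural field $\cdot$ certainty $\cdot$ global stability
\end{abstract}

\section{Introduction}

While an animal remembers the location of a cue, prefrontal neurons tuned to that location keep firing (Funahashi et al, 1989). Recurrent network models describe this activity as a bump, which symmetry allows to rest at any position (Amari, 1977; Compte et al, 2000). The level of activity is informative too, since it falls when the target is less certain (Basso and Wurtz, 1997). A network that retains both quantities needs a two-parameter family of stable states.

Carroll et al (2014) found such a family on the ring. They took the kernel $w_1\cos x$ and a firing rate that is linear, with gain $s=2/(\pi w_1)$, between a zero threshold and saturation. All the functions $A\cos(x-\Delta)$ with $0\le A\le1/s$ are then stationary. They obtained the same disc in an excitatory-inhibitory network in which inhibition exactly cancels the mean excitation. There, the nonzero eigenvalues of the linearization are stable when the inhibitory time constant is below $\pi^2/16$. These calculations rely on the kernel having only two Fourier modes and on the linear segment of the firing rate.

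Later studies obtained graded amplitudes by changing the model. Wojtak et al (2021) added a second field, Kutschireiter et al (2023) related amplitude dynamics to Bayesian filtering, and Cihak and Kilpatrick (2024) replaced the continuum by finitely many robust levels. The effect of slow inhibition on bumps has been analyzed for Heaviside firing rates (Cihak et al, 2022; Ahmed et al, 2026). Two older results bear on the stationary problem with a threshold-linear rate. For cosine kernels, self-sustained bumps lie on the boundary of the amplitude instability of the ring model (Ben-Yishai et al, 1995; Hansel and Sompolinsky, 1998). For unimodal kernels on the line, Burger et al (2013) proved uniqueness of the profile in a closely related aggregation equation (see also Herrmann and Matthies, 2020). We know of no result that identifies the kernels and firing rates for which the original ring model has an attracting disc.

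We prove three such results. The first concerns the piecewise linear rate and an arbitrary strictly unimodal kernel. It gives necessary and sufficient conditions for a globally attracting disc, with nonlinear stability at every point, including the center and the rim (Theorem~\ref{t1}).

The second removes linearity (Theorem~\ref{t2}). For any kernel with a positive, strictly dominant first mode, we find all analytic germs of firing rates that can occur at the center of a globally attracting disc. Their Taylor coefficients must obey infinitely many constraints, and the main step is to prove that the resulting series converges. This is a nonlocal counterpart of Urabe's (1961) description of isochronous oscillators. An exactly solvable case with a singular kernel is classical: an exponential nonlinearity with a logarithmic kernel has a disc of solutions by M\"obius invariance (Osgood et al, 1988). Our construction needs no such symmetry.

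The third result carries Theorem~\ref{t1} over to two populations (Theorem~\ref{t3}). It gives global attraction for fast inhibition and, for uniform inhibitory feedback, the exact threshold of local stability. For the kernels of Carroll et al, inhibition can lie anywhere strictly between half and twice its balanced value, provided the gain is adjusted. The threshold can then exceed one.

\section{Ring networks and plane attractors}

We consider the single population model
\begin{equation}\label{one}
u_t=-u+w*f(u)
\end{equation}
on $\T=\mathbb R/2\pi\mathbb Z$, and the excitatory-inhibitory model
\begin{equation}\label{two}
u_t=-u+w_{ee}*f(u)-w_{ie}*v,\qquad \tau v_t=-v+w_{ei}*f(u),
\end{equation}
with $\tau>0$. All kernels are real, continuous and even, and initial data are continuous. A \emph{firing rate} $f$ is a bounded, nonnegative, nondecreasing Lipschitz function. The rate used by Carroll et al (2014) is
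\begin{equation}\label{pl}
f(u)=\min\{su_+,1\},\qquad u_+=\max\{u,0\},\quad s>0 .
\end{equation}

We write $\|\cdot\|$ for the supremum norm, $\|\cdot\|_p$ for the $L^p$ norm, and $\ip\cdot\cdot$ for the $L^2$ product. Convolution operators are denoted by capitals, so $W\phi=w*\phi$. They are compact from $L^1$ to $C(\T)$. The eigenvalue of $W$ on the $k$th harmonics is $\hat w_k=\int_\T w(x)\cos kx\,dx$, $k\ge0$. For Eq.~\eqref{two} we set
\[
q=w_{ie}*w_{ei},\qquad w=w_{ee}-q,\qquad \|Q\|=\max_k|\hat q_k|,
\]
and assume $q\ne0$. Its stationary solutions are the pairs $(u,W_{ei}f(u))$ with $u$ stationary for Eq.~\eqref{one}, and we identify them with $u$.

\begin{definition}
A \emph{bump} is an even function that is strictly decreasing on $[0,\pi]$. A network has a \emph{global plane attractor} if the following hold.
\begin{enumerate}
\item Its stationary solutions are exactly the translates of a continuous family $U_A$, $0\le A\le A_{\max}$, with $A_{\max}>0$. The \emph{center} $U_0$ is constant, and the other $U_A$ are distinct bumps.
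\item Every stationary solution is Lyapunov stable in the supremum norm.
\item Every solution converges uniformly to a single stationary solution.
\end{enumerate}
\end{definition}

Two lemmas will be used for all our networks. The first rests on the energy of Cohen and Grossberg (1983) and Hopfield (1984),
\[
E(u)=\int_\T\big(uf(u)-F(u)\big)dx-\tfrac12\ip r{Wr},\qquad r=f(u),\quad F(u)=\int_0^uf .
\]
It is bounded below, since the integrand is nonnegative and $f$ is bounded. We call $z=u-Wr$ and $\tilde z=v-W_{ei}r$ the \emph{residuals}, and put $p=-W_{ie}\tilde z$ and $\mathcal E=E+\|p\|_2^2/(2\|Q\|)$. For Eq.~\eqref{one} we put $\tilde z=p=0$ and $\mathcal E=E$. By compactness of the convolutions, any sequence of states whose residuals tend to zero has a subsequence converging to a stationary solution.

\begin{lemma}\label{energy}
Let $f$ have Lipschitz constant $s$. Consider a solution of Eq.~\eqref{one}, or of Eq.~\eqref{two} with $\tau s\|Q\|<1$. Its residuals tend to zero, and
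\begin{equation}\label{res}
\sup_{t\ge0}\big(\|z\|+\|\tilde z\|\big)\le C\Big(\|z(0)\|+\|\tilde z(0)\|+\big(\mathcal E(0)-\inf E\big)^{1/2}\Big).
\end{equation}
In particular its orbit is precompact and its limit points are stationary.
\end{lemma}

\begin{proof}
We treat Eq.~\eqref{two}; for Eq.~\eqref{one}, omit $p$, $\tilde z$ and $Q$. The map $t\mapsto r\in L^2$ is locally Lipschitz, and $r_tu_t\ge r_t^2/s$ almost everywhere. We have $u_t=-z+p$ and $p_t=Qr_t-p/\tau$. Since $\dot E=\ip{r_t}z$,
\[
\dot{\mathcal E}\le-\frac{\|r_t\|_2^2}s+2\|p\|_2\|r_t\|_2-\frac{\|p\|_2^2}{\tau\|Q\|}\le-\Big(\frac1s-\tau\|Q\|\Big)\|r_t\|_2^2 .
\]
Thus $\int_0^\infty\|r_t\|_2^2dt\le C(\mathcal E(0)-\inf E)$. The residuals solve the forced, exponentially stable linear system
\[
z_t=-z-W_{ie}\tilde z-Wr_t,\qquad \tilde z_t=-\tilde z/\tau-W_{ei}r_t .
\]
Variation of constants and the Cauchy--Schwarz inequality give the claims.
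\end{proof}

The second lemma is local. For $B=0$, part (a) is the known principle of linearized stability for manifolds of equilibria (see Pr\"uss et al, 2009). The term $B$ will represent saturation, which ends the family of bumps at the rim of the disc.

\begin{lemma}\label{local}
Let $y_*$ be an equilibrium of $\dot y=\mathcal F_0(y)+B(y)$ in a Banach space, and let $L$ be a bounded operator. Suppose that the Lipschitz constants of $\mathcal F_0-L$ and $B$ on the ball of radius $\delta$ about $y_*$ tend to zero with $\delta$.

\emph{(a)} Suppose that $0$ is an isolated semisimple eigenvalue of $L$, with spectral projection $\Pi$ of rank two, and that the remaining spectrum lies in $\re\lambda<0$. Let $\mathcal F_0$ vanish on a two-dimensional $C^1$ surface $S$ through $y_*$. Assume that either $B=0$ near $y_*$, or there are $c>0$ and $\alpha\in C^1(S)$ with $\alpha(y_*)=0$ such that, near $y_*$,
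\begin{equation}\label{inward}
B=0\ \text{ on }S\cap\{\alpha\le0\},\qquad d\alpha(y_*)\,\Pi B(y)\le-c\|B(y)\| .
\end{equation}
Then every solution starting near $y_*$ has length at most $C\|y(0)-y_*\|$. Hence $y_*$ is Lyapunov stable and nearby solutions converge. If $B=0$, they converge exponentially.

\emph{(b)} If some line $\re\lambda=\beta>0$ misses the spectrum of $L$ and has spectrum to its right, then $y_*$ is not Lyapunov stable.
\end{lemma}

\begin{proof}
Take $y_*=0$, and let $\eta$ denote a bound that tends to zero with $\delta$.

(a) The tangent plane of $S$ is $\ker L$, so $S$ is locally the graph of a $C^1$ map $\phi:\ker L\to\ker\Pi$. Write $y=\xi+\phi(\xi)+\psi$ with $\xi=\Pi y$, and regard $\alpha$ as a function of $\xi$. Then $\mathcal F_0(y)=L\psi+N$ with $\|N\|\le\eta\|\psi\|$, and
\[
\dot\xi=\Pi(N+B),\qquad\dot\psi=L\psi+\big(1-\Pi-\phi'(\xi)\Pi\big)(N+B).
\]
Choose an equivalent norm on $\ker\Pi$ for which $\|e^{tL}\|\le e^{-2\beta t}$ with $\beta>0$. For small $\delta$ and almost every time in the ball,
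\[
\frac d{dt}\|\psi\|\le-\beta\|\psi\|+C_0\|B\|,\qquad \|\dot y\|\le C_0\|\psi\|+\|B\| .
\]
This settles the case $B=0$. In the other case, Eq.~\eqref{inward} gives
\[
\dot\alpha\le C_0\eta\|\psi\|-\tfrac c2\|B\|,\qquad\text{and}\qquad\|B\|\le\eta\|\psi\|\ \text{ when }\alpha\le0 .
\]
Put $\Lambda=\|\psi\|+2c^{-1}(C_0+1)\alpha_+$. Considering $\alpha>0$ and $\alpha\le0$ separately, we find $\dot\Lambda\le-\frac\beta2\|\psi\|-\|B\|$ almost everywhere if $\eta$ is small. The length traveled in the ball is therefore at most $C\Lambda(0)\le C'\|y(0)\|$. A solution starting close enough to $0$ never leaves the ball.

(b) Split $y=y^++y^-$ according to the spectrum on the right and left of the line. In adapted norms, $\frac d{dt}(\|y^+\|-\|y^-\|)\ge\beta(\|y^+\|-\|y^-\|)$ in a small ball. Every solution with $\|y^+(0)\|>\|y^-(0)\|$ leaves that ball.
\end{proof}

\section{Plane attractors in a single population}

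We first keep the piecewise linear rate and let the kernel vary. The gain that supports a continuum of amplitudes is set by
\begin{equation}\label{mu}
\mu(w)=\sup\big\{\ip r{Wr}:\ r\ge0,\ \|r\|_2=1\big\}.
\end{equation}
The same optimization over nonnegative rates governs finite symmetric threshold-linear networks (Hahnloser et al, 2003).

\begin{theorem}\label{t1}
Let $w$ be strictly decreasing on $[0,\pi]$ and let $f$ be given by Eq.~\eqref{pl}. Then Eq.~\eqref{one} has a global plane attractor if and only if
\begin{equation}\label{cond}
w(0)>0,\qquad\hat w_0<\hat w_1,\qquad s\,\mu(w)=1 .
\end{equation}
In that case the stationary solutions are $AU(x-\Delta)$, $0\le A\le1/s$, where $U$ is a $C^1$ bump that changes sign and has $U(0)=1$. Convergence is exponential whenever the limit has $0<A<1/s$.
\end{theorem}

\subsection{Stationary Bumps}

On odd functions, $W$ acts through the kernel
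\[
w_-(x,y)=w(x-y)-w(x+y),\qquad0<x,y<\pi .
\]
This kernel is positive, because $w$ is a strictly increasing function of $\cos x$. Let $\kappa(a)$ be the largest eigenvalue of the integral operator with kernel $w_-$ on $L^2(0,a)$. By the Perron--Frobenius (Jentzsch) theorem, $\kappa(a)$ is positive and simple, its eigenfunction is positive, and no other eigenvalue has a nonnegative eigenfunction. The Rayleigh principle then shows that $\kappa$ is strictly increasing. Since $\sin x$ is an eigenfunction for $a=\pi$, we have $\kappa(\pi)=\hat w_1$.

\paragraph{Uniqueness of the profile.} We apply this theorem to the derivative, as Burger et al (2013) did on the line. Let $V=sWV_+$, where $V_+$ is even, nonconstant and nonincreasing on $[0,\pi]$. Since $V_+$ has bounded variation, $V\in C^1$ and
\begin{equation}\label{der}
-V'(x)=s\int_0^\pi w_-(x,y)\,\big(-dV_+(y)\big)>0,\qquad0<x<\pi .
\end{equation}
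Suppose $V$ changes sign, with zero $a\in(0,\pi)$. Then $-V'$ is a positive eigenfunction on $(0,a)$, so $\kappa(a)=1/s$. This fixes $a$, and Eq.~\eqref{der} fixes $V'$ up to a positive factor. As $V(a)=0$, the profile $V$ is determined up to that factor by $s$ and $w_-$ alone.

\paragraph{Existence.} Assume Eq.~\eqref{cond}. Since $\mu>0$ and $W$ is compact, the supremum in Eq.~\eqref{mu} is attained. For any maximizer $r$, nonnegative variations give $\mu r-Wr\ge0$, while $\ip r{\mu r-Wr}=0$. Hence $V=Wr$ satisfies $r=sV_+$ and $V=sWV_+$. The test function $1+\cos x$ shows that $\mu>\hat w_0$. If $V$ were nonnegative, integrating $V=sWV$ would give $\mu=\hat w_0$. So $V$ changes sign.

We find the shape of $r$ by polarization (Baernstein and Taylor, 1976). For $\theta\in\T$, split $r(\theta+x)=r_e(x)+r_o(x)$ into even and odd parts. Then
\[
\ip r{Wr}=\ip{r_e}{Wr_e}+2\int_0^\pi\!\!\int_0^\pi w_-(x,y)\,r_o(x)r_o(y)\,dx\,dy .
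\]
Replacing $r_o$ by $\operatorname{sgn}(x)|r_o|$ preserves the norm and nonnegativity of $r$. By maximality, $r_o$ has one sign on $(0,\pi)$. Translate $r$ so that $\ip r\sin=0$ and $m=\ip r\cos\ge0$. Then $2\int_0^\pi r_o\sin x\,dx=-m\sin\theta$. Thus $r_o=0$ for $\theta=0$, and $r_o\le0$ on $(0,\pi)$ for $0<\theta<\pi$. This says that $r$ is even and nonincreasing on $[0,\pi]$. By the uniqueness just proved, all maximizers are translates of a multiple of $U_+$, for a single bump $U$ with
\[
U=sWU_+,\qquad U(0)=1,\qquad U(a)=0 .
\]

Every $AU(x-\Delta)$ with $0\le A\le1/s$ is stationary. Conversely, let $u=Wr$ with $r=f(u)$. Pointwise $r^2\le sur$, with equality only where $u\le1/s$. Therefore
\[
\|r\|_2^2\le s\ip r{Wr}\le s\mu\|r\|_2^2=\|r\|_2^2 .
\]
So $u\le1/s$, and $r$ is a nonnegative multiple of a maximizer. There are no other stationary solutions.

\paragraph{Necessity.} Suppose there is a global plane attractor. Its center is $0$, so its small bumps $V$ solve $V=sWV_+$. Such a bump cannot be nonpositive. If it were nonnegative, then $s\hat w_0=1$ and all small positive constants would be stationary. So $V$ changes sign, and $1/s=\kappa(a)<\hat w_1$.

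Let $c_0=(\hat w_0-\hat w_1)/2\pi$, which is less than $w(0)$. The function $c\mapsto\mu(w-c)$ is continuous. It is at least $\hat w_1$ at $c_0$, by the constant test function, and at most $0$ at $w(0)$. Choose $c$ strictly between these points with $\mu(w-c)=1/s$. Then $w-c$ satisfies Eq.~\eqref{cond}. It has the same odd kernel $w_-$ as $w$, so its bump is a multiple of $V$. Thus $V=s(w-c)*V_+$ as well as $V=sw*V_+$, which forces $c=0$.

\subsection{Stability of Bumps}\label{stab1}

Assume Eq.~\eqref{cond} and let $J=(-a,a)$. A subscript $J$ denotes the inner product of $L^2(J)$, or the compression of an operator to that space.

\begin{lemma}\label{hess}
The operator $H=1-sW_J$ is nonnegative, and its kernel is spanned by $U$ and $U'$.
\end{lemma}

\begin{proof}
Clearly $HU=0$. For $\psi\in C_c(J)$ and small $t$ we have $U_++t\psi\ge0$. Then Eq.~\eqref{mu} gives $t^2\ip\psi{H\psi}_J\ge0$. The odd part of the kernel is spanned by $U'$, since $\kappa(a)=1/s$ is simple.

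Let $\psi$ be an even element of the kernel. After subtracting a multiple of $U$, we may assume $\int_J\psi=0$. Its odd primitive $\Psi$ vanishes at $\pm a$, so $(H\Psi)'=H\psi=0$ on $J$. Being odd, $H\Psi$ vanishes, and $\Psi$ is a multiple of $U'$. But $\Psi(a)=0$, while $U'(a)\ne0$ by Eq.~\eqref{der}. Hence $\psi=0$.
\end{proof}

We apply Lemma~\ref{local}(a) at $AU$, $0<A\le1/s$, with
\[
\mathcal F_0(u)=-u+sWu_+,\qquad B(u)=-W\zeta,\quad\zeta=(su-1)_+,\qquad L\psi=-\psi+sW(1_J\psi).
\]
On the ball of radius $\delta$, the Lipschitz constants of $\mathcal F_0-L$ and $B$ are at most $s\|w\|$ times the measures of $\{|AU|\le\delta\}$ and $\{AU\ge1/s-\delta\}$, respectively. Both measures tend to zero. The surface $S$ consists of the positive multiples of translates of $U$.

The operator $L+1$ is compact, and an eigenfunction of $L$ with $\lambda\ne-1$ restricts to an eigenfunction of $-H$. By Lemma~\ref{hess}, the nonzero spectrum is negative and $\ker L=\operatorname{span}\{U,U'\}$. The functionals $\ip U\cdot_J$ and $\ip{U'}\cdot_J$ annihilate the range of $L$ and separate the points of its kernel. So zero is semisimple.

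If $A<1/s$, then $B=0$ nearby. If $A=1/s$, let $\alpha$ be the amplitude minus $1/s$. Then $d\alpha\,\Pi$ is a positive multiple of $\ip U\cdot_J$. For $u$ near $U/s$ we have $U\ge1/2$ wherever $\zeta>0$, so
\begin{equation}\label{sign}
\ip U{B(u)}_J=-\ip{WU_+}\zeta=-\frac1s\ip U\zeta\le-\frac{\|\zeta\|_1}{2s}.
\end{equation}
Since $\|B\|\le\|w\|\,\|\zeta\|_1$, Eq.~\eqref{inward} holds. Every nonzero stationary solution is thus stable, and solutions near it converge.

Now take any solution. By Lemma~\ref{energy}, its limit points are stationary. If one of them is nonzero, the solution converges to it. Otherwise it converges to $0$.

It remains to show that $0$ is stable. For the rate \eqref{pl}, $E=\frac1{2s}\|r\|_2^2-\frac12\ip r{Wr}\ge0$. By Eq.~\eqref{res}, the residual is bounded for all time by $C\|u(0)\|$. Suppose solutions with initial data tending to zero all reach norm $2\epsilon$. At earlier times they have norm $\epsilon$, and a subsequence of those states converges to a stationary solution of norm $\epsilon$. That solution is stable, which is a contradiction. This proves Theorem~\ref{t1}. \qed

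\medskip
For example, let $w=w_0+w_1\cos x$ with $w_1>0$. The inequalities in Eq.~\eqref{cond} become $-w_1<w_0<w_1/2$. The bump is proportional to $\cos x-\cos a$, where
\begin{equation}\label{cos}
sw_1(a-\sin a\cos a)=1,\qquad2sw_0(\sin a-a\cos a)=-\cos a .
\end{equation}
This is the amplitude instability boundary mentioned in the Introduction. The disc of Carroll et al is the case $a=\pi/2$, $w_0=0$.

\section{Obtaining plane attractors with nonlinear firing rates}

We next ask which other firing rates support a continuum of amplitudes. We center the disc at a uniformly active state and no longer require the kernel to be monotone. We find that one even function can be chosen freely, and that it determines the firing rate near the center.

\begin{theorem}\label{t2}
Suppose $\hat w_1>0$ and $\hat w_1>\hat w_k$ for all $k\ne1$. Fix $b>0$ and put $u_0=\hat w_0b$. Let $\mathcal G$ be the set of real analytic germs $f$ at $u_0$, with $f(u_0)=b$, that extend to a firing rate for which Eq.~\eqref{one} has a global plane attractor with center $u_0$.

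\emph{(a)} Every $f\in\mathcal G$ has the form
\begin{equation}\label{germ}
f(u_0+y)=b+\frac{y+n(y)}{\hat w_1},\qquad n(y)=O(y^2).
\end{equation}
Its bumps near $u_0$ can be written $u_0+Y_h$, where $Y_h(0)-Y_h(\pi)=2h$.

\emph{(b)} The formula
\begin{equation}\label{mid}
e(h)=\tfrac12\big[n(Y_h(0))+n(Y_h(\pi))\big]
\end{equation}
defines a bijection from $\mathcal G$ onto the set of all even real analytic germs with $e(0)=0$. The affine germ corresponds to $e=0$.

\emph{(c)} Let $f\in\mathcal G$ and let $\rho>0$ be sufficiently small. Continue $f$ by constants outside the range of $u_0+Y_\rho$. The resulting network has the global plane attractor $u_0+Y_h(x-\Delta)$, $0\le h\le\rho$.
\end{theorem}

\subsection{Stationary Bumps}

Let $f\in\mathcal G$. If $f'(u_0)\hat w_1<1$, the inverse function theorem shows that $u_0$ is an isolated stationary solution. If $f'(u_0)\hat w_1>1$, it is unstable by Lemma~\ref{local}(b). This gives Eq.~\eqref{germ}.

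Now take any analytic germ of the form \eqref{germ}. Let $K=W/\hat w_1$, let $P$ be the orthogonal projection onto $\operatorname{span}\{\cos x,\sin x\}$, and put
\[
R=(1-K+P)^{-1}(K-P),\qquad T\phi=R\phi-\tfrac12\big[R\phi(0)-R\phi(\pi)\big]\cos x .
\]
The operator $R$ is bounded from $L^1$ to $C(\T)$ and commutes with translations and reflection. Hence $T$ commutes with $x\mapsto-x$ and $x\mapsto x+\pi$, and
\begin{equation}\label{Tb}
T\phi(0)=T\phi(\pi),\qquad\|T\phi\|\le C\|\phi\|_1,\qquad\|(T\phi)''\|\le C\big(\|\phi\|_1+\|\phi''\|_1\big).
\end{equation}
The function $u_0+Y$ is stationary exactly when $Y=K(Y+n(Y))$, that is, when
\begin{equation}\label{ls}
Y=PY+Rn(Y),\qquad Pn(Y)=0 .
\end{equation}

By the analytic implicit function theorem, in $C(\T)$ and in $C^2(\T)$, the first equation has a unique small solution $Y[\xi]=\xi+O(|\xi|^2)$ for each small $\xi=PY$. The map $\xi\mapsto Y[\xi]$ commutes with translations and reflection. For $\xi=A\cos x$, the half-range $h=\frac12(Y(0)-Y(\pi))$ is an odd analytic function $A+O(A^3)$. Using $h$ as the parameter, we get an analytic family of even functions with
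\[
Y_h=h\cos x+Tn(Y_h),\qquad Y_{-h}(x)=Y_h(x+\pi).
\]
Since $Y_h=h\cos x+O(h^2)$ in $C^2$, it is a bump for small $h>0$. The function $e$ in Eq.~\eqref{mid} is even and analytic.

The second equation in \eqref{ls} reads $\ip{n(Y_h)}\cos=0$. We call $n$ \emph{graded} if this holds for all small $h$. By analyticity, $n$ is graded whenever nonconstant stationary solutions accumulate at $u_0$. In particular every germ in $\mathcal G$ is graded, which proves (a). In Section~\ref{constr} we show that each $e$ comes from exactly one graded germ. In Section~\ref{stab2} we prove the conclusion of (c) for every graded germ, so that all graded germs belong to $\mathcal G$. These two steps complete the proof.

\subsection{Constructing the Firing Rate}\label{constr}

The difficulty is that the unknown function $n$ is evaluated on the unknown range of $Y_h$. We normalize that range by setting
\[
\Theta(h)=Y_h(0),\qquad Z_h=\Theta^{-1}\circ Y_h,\qquad\nu=n\circ\Theta .
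\]
Then $Z_h(0)=h$ and $Z_h(\pi)=-h$. Eq.~\eqref{mid} says that $\nu=e+\chi$ with $\chi$ odd. For a graded germ,
\begin{equation}\label{sys}
\begin{gathered}
\int_\T\nu(Z_h)\cos x\,dx=0,\\
\Theta(Z_h)=h\cos x+y_h,\qquad y_h=T\nu(Z_h),\qquad\Theta(h)=h+y_h(0).
\end{gathered}
\end{equation}

Call a pair of real analytic germs $(\chi,Z)$ \emph{admissible} if $\chi(z)=O(z^3)$ is odd and $Z_h\in C^2(\T)$ is even in $x$, with
\[
Z_h=h\cos x+O(h^2),\qquad Z_h(0)=h,\qquad Z_{-h}(x)=Z_h(x+\pi).
\]
Conversely, let an admissible pair solve Eq.~\eqref{sys}. Then $n=\nu\circ\Theta^{-1}$ and $Y_h=\Theta(Z_h)$ satisfy Eqs.~\eqref{ls} and \eqref{mid}. It therefore suffices to show that, for given $e$, Eq.~\eqref{sys} has exactly one admissible solution.

\paragraph{An iteration.} On odd germs define the Abel operator
\[
\mathcal A\chi(h)=\frac1\pi\int_\T\chi(h\cos x)\cos x\,dx .
\]
It multiplies $h^j$ by $\frac4\pi I_{j+1}$, where $I_j=\int_0^{\pi/2}\cos^jx\,dx$. Wallis's identity $(j+1)I_jI_{j+1}=\pi/2$ gives
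\begin{equation}\label{abel}
\mathcal A^{-1}p(z)=\frac12\int_0^{\pi/2}p^\sharp(z\cos x)\,dx,\qquad p^\sharp(h)=(hp(h))' .
\end{equation}
Given an admissible pair $(\chi,Z)$, define successively
\begin{align*}
p(h)&=-\frac1\pi\int_\T\big[e(Z_h)+\chi(Z_h)-\chi(h\cos x)\big]\cos x\,dx,&\tilde\chi&=\mathcal A^{-1}p,\\
y_h&=T\big[(e+\tilde\chi)(Z_h)\big],&\theta(h)&=y_h(0),\\
\Theta(h)&=h+\theta(h),&\tilde Z_h&=\Theta^{-1}(h\cos x+y_h).
\end{align*}
The symmetries of $Z$ and $T$ show that $p$ is odd, $\theta$ is even, and $(\tilde\chi,\tilde Z)$ is admissible. The fixed points of this map are exactly the admissible solutions of Eq.~\eqref{sys}.

Suppose two pairs differ by $O(h^j)$, $j\ge2$. The corresponding functions $p$ differ by $O(h^{j+1})$, because $e'(0)=\chi'(0)=0$ and $Z_h-h\cos x=O(h^2)$. The same then holds for $\tilde\chi$, $y$, $\Theta$ and $\tilde Z$. Each step thus gains one order of agreement. It follows that there is at most one fixed point, and that each Taylor coefficient of the iterates is eventually constant. For convergence we need a bound on a fixed complex disc.

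\paragraph{An invariant set.} Let $\D$ be the open unit disc. For $\phi=O(z^2)$ holomorphic on $\D$, put
\[
[\phi]_\beta=\sup_\D\,(1-|z|)^\beta|\phi''(z)| .
\]
We will see that $\mathcal A^{-1}$ raises $\beta$ by $1/2$, as in the fractional calculus of Hardy and Littlewood (1932). Integration over $x$ recovers this loss, because $Z_h(x)$ approaches the unit circle only near $x=0$ and $x=\pi$.

Replacing $n(y)$ by $n(\sigma y)/\sigma$ preserves gradedness and replaces $e(h)$ by $e(\sigma h)/\sigma$. We may therefore assume that $e$ is holomorphic on $\D$ with $[e]_{5/4}\le\epsilon$, where $\epsilon$ is as small as we wish. Let $\mathcal X$ consist of the admissible pairs, holomorphic on $\D$, for which $\chi$ and $\eta=Z_h-h\cos x$ satisfy
\begin{equation}\label{X}
[\chi]_{5/4}\le M\epsilon,\qquad|\partial_x^2\eta|\le\delta,\qquad|\partial_h^2\eta|\le\delta(1-|h|)^{-3/4}.
\end{equation}
We will choose $M$, then $\delta\le1/24$, then $\epsilon$, so that the iteration preserves $\mathcal X$. Constants $C$ below depend only on $w$.

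Both $\eta$ and $\partial_x\eta$ vanish at $x=0$ and $x=\pi$, and $\eta=O(h^2)$. Integrating Eq.~\eqref{X} gives
\[
|\eta|\le2\delta\sin^2x,\qquad|\partial_x\eta|\le2\delta|\sin x|,\qquad|\partial_h\eta|\le4\delta .
\]
Put $d=1-|h|+\sin^2x$. Since $1-|h\cos x|\ge\max\{1-|h|,\frac12\sin^2x\}\ge d/3$,
\begin{equation}\label{dist}
1-|z|\ge d/4\qquad\text{whenever}\qquad|z-h\cos x|\le\tfrac1{12}\sin^2x .
\end{equation}
This applies on the whole segment from $h\cos x$ to $Z_h(x)$. We also use the elementary bounds
\begin{equation}\label{int}
\int_\T d^{-1/4}dx\le C,\qquad\int_\T d^{-\beta}dx\le C(1-|h|)^{1/2-\beta}\quad\big(\beta=\tfrac54,\tfrac74\big).
\end{equation}

Let $[\phi]_{5/4}\le1$. Radial integration and Cauchy's estimate give $|\phi|\le C$ and $|\phi^{(j)}(z)|\le C(1-|z|)^{3/4-j}$ for $j=1,2,3$. By the chain rule and Eq.~\eqref{dist},
\begin{align*}
|\partial_x^2\phi(Z_h)|&\le Cd^{-5/4}\sin^2x+Cd^{-1/4}\le Cd^{-1/4},\\
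|\partial_h^2\phi(Z_h)|&\le Cd^{-5/4}+Cd^{-1/4}(1-|h|)^{-3/4}.
\end{align*}
Moreover,
\begin{align*}
\partial_h^2\big[\phi(Z_h)-\phi(h\cos x)\big]={}&\big[\phi''(Z_h)-\phi''(h\cos x)\big]\cos^2x\\
&+\phi''(Z_h)(2\cos x+\partial_h\eta)\,\partial_h\eta+\phi'(Z_h)\,\partial_h^2\eta .
\end{align*}
The first term is at most $Cd^{-9/4}|\eta|\le C\delta d^{-5/4}$. The second is at most $C\delta d^{-5/4}$, and the third is at most $C\delta d^{-1/4}(1-|h|)^{-3/4}$. Integrating in $x$, we obtain
\begin{gather}
\|\phi(Z_h)\|_1+\|\partial_x^2\phi(Z_h)\|_1\le C,\qquad\|\partial_h^2\phi(Z_h)\|_1\le C(1-|h|)^{-3/4},\label{e1}\\
\big\|\partial_h^2[\phi(Z_h)-\phi(h\cos x)]\big\|_1\le C\delta(1-|h|)^{-3/4}.\label{e2}
\end{gather}

\paragraph{The bound on $\tilde\chi$.} Apply Eq.~\eqref{e1} to $e$ and Eq.~\eqref{e2} to $\chi$. This gives $[p]_{3/4}\le C(1+\delta M)\epsilon$. By Cauchy's estimate, $(p^\sharp)''=3p''+hp'''$ is bounded by $C[p]_{3/4}(1-|h|)^{-7/4}$. Eqs.~\eqref{abel}, \eqref{dist} and \eqref{int} then give
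\[
[\tilde\chi]_{5/4}\le C_1(1+\delta M)\epsilon ,
\]
with $C_1$ independent of $M$, $\delta$ and $\epsilon$. Choose $M=2C_1$ and $\delta=\min\{1/24,1/M\}$. Then $[\tilde\chi]_{5/4}\le M\epsilon$.

\paragraph{The bounds on $\tilde Z$.} Apply Eqs.~\eqref{Tb} and \eqref{e1} to $e+\tilde\chi$. We get
\[
|\partial_x^2y|\le C\epsilon,\qquad|\partial_h^2y|\le C\epsilon(1-|h|)^{-3/4},\qquad|\partial_hy|\le C\epsilon ,
\]
where the last bound follows by integrating the second. In particular $|\theta'|\le C\epsilon$, so $\Theta$ is injective on $\D$ for small $\epsilon$. Recall that $y_h$ is even in $x$, that $y_h(0)=y_h(\pi)=\theta(h)$, and that $\theta$ is even. Hence
\[
|y_h(x)-\theta(h\cos x)|\le|y_h(x)-\theta(h)|+\big|\theta(h)-\theta(h|\cos x|)\big|\le C\epsilon\sin^2x .
\]
For small $\epsilon$, the map $t\mapsto y_h(x)-\theta(h\cos x+t)$ is therefore a contraction of the disc $|t|\le\frac1{12}\sin^2x$. Its fixed point $\tilde\eta$ satisfies $\Theta(h\cos x+\tilde\eta)=h\cos x+y_h(x)$. So $h\cos x+y_h$ takes values in $\Theta(\D)$. Thus $\tilde Z_h=h\cos x+\tilde\eta$ is holomorphic on all of $\D$ with values in $C^2$, and Eq.~\eqref{dist} applies to it.

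Differentiating $\Theta(\tilde Z)=h\cos x+y$ once gives $|\partial_x\tilde Z|\le C|\sin x|$ and $|\partial_h\tilde Z|\le C$. Differentiating again,
\begin{align*}
\Theta'(\tilde Z)\,\partial_x^2\tilde Z&=-h\cos x+\partial_x^2y-\theta''(\tilde Z)(\partial_x\tilde Z)^2,\\
\Theta'(\tilde Z)\,\partial_h^2\tilde Z&=\partial_h^2y-\theta''(\tilde Z)(\partial_h\tilde Z)^2 .
\end{align*}
Here $\Theta'=1+O(\epsilon)$ and $|\theta''(\tilde Z)|\le C\epsilon d^{-3/4}$. Since $d\ge\sin^2x$ and $d\ge1-|h|$, we conclude that
\[
|\partial_x^2\tilde\eta|\le C\epsilon,\qquad|\partial_h^2\tilde\eta|\le C\epsilon(1-|h|)^{-3/4}.
\]
Once $C\epsilon\le\delta$, the iteration preserves $\mathcal X$.

\paragraph{Convergence.} Start from $(0,h\cos x)\in\mathcal X$. The iterates are uniformly bounded holomorphic maps from $\D$ to $\mathbb C\times C^2$. The $j$th and $(j+1)$st differ by $O(h^{j+2})$, and hence by at most $C|h|^{j+2}$ by the Schwarz lemma. So the iterates converge locally uniformly. The limit is admissible and agrees with its image to every order. It is the required fixed point.

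\subsection{Stability of Bumps}\label{stab2}

Let $n$ be graded and put $g(y)=y+n(y)$. Let $g_\rho$ equal $g$ on $[\Theta(-\rho),\Theta(\rho)]$, the range of $Y_\rho$, and be continued by constants. For small $\rho$, the function $b+g_\rho(u-u_0)/\hat w_1$ is a firing rate. With $Y=u-u_0$, the network is $Y_t=-Y+Kg_\rho(Y)$. The translates of $Y_h$, $0\le h\le\rho$, are stationary, and we first show that nothing else is.

If $Y$ is stationary, then $Y/\rho$ lies in a compact subset of $C(\T)$ independent of $\rho$. Any limit $X$ as $\rho\to0$ solves $X=K\bar X$, where $\bar X$ is $X$ truncated to $[-1,1]$. Then
\[
\|\bar X\|_2^2\le\ip{\bar X}X=\ip{\bar X}{K\bar X}\le\|\bar X\|_2^2 .
\]
Since the first mode is strictly dominant, $X=\bar X=A\cos(x-\Delta)$ with $0\le A\le1$. Thus, after a translation, every stationary $Y$ is within $o(\rho)$ of $A\rho\cos x$ for some $A\in[0,1]$. The excess $\zeta=g(Y)-g_\rho(Y)$ is then positive only where $\cos x\ge\frac12$, and negative only where $\cos x\le-\frac12$. So
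\begin{equation}\label{zeta}
\ip\zeta\cos\ge\tfrac12\|\zeta\|_1 .
\end{equation}

Now $Y$ solves Eq.~\eqref{ls} with $n(Y)-\zeta$ in place of $n(Y)$, while $Y^\circ=Y[PY]$ solves Eq.~\eqref{ls} itself. We have $|n'|\le C\rho$ on the values involved. Subtracting the first equations gives $\|Y-Y^\circ\|\le C\|\zeta\|_1$. Subtracting the second equations gives
\[
\tfrac12\|\zeta\|_1\le\ip{n(Y)-n(Y^\circ)}\cos\le C\rho\|\zeta\|_1 .
\]
For small $\rho$ this forces $\zeta=0$ and $Y=Y^\circ$. Hence $Y$ is a translate of some $Y_h$ with $0\le h\le\rho$.

Next we apply Lemma~\ref{local}(a) at $Y_h$, $0\le h\le\rho$, with
\[
\mathcal F_0(Y)=-Y+Kg(Y),\qquad B(Y)=-K\zeta,\qquad S=\{Y[\xi]\}.
\]
The derivative $L$ of $\mathcal F_0$ is within $O(\rho)$ of $K-1$. So the part of its spectrum near zero has a projection $\Pi=P+O(\rho)$ of rank two, and the rest lies in $\re\lambda<0$. The tangent plane of $S$ lies in $\ker L$, and therefore equals the range of $\Pi$. Thus zero is semisimple.

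For $h<\rho$, we have $B=0$ nearby. For $h=\rho$, the local Lipschitz constant of $B$ tends to zero, because $Y_\rho$ attains its extreme values only at $0$ and $\pi$. Let $\alpha$ be the amplitude of $\xi$ minus its value at $Y_\rho$. Eq.~\eqref{zeta} holds for all $Y$ near $Y_\rho$, so for small $\rho$,
\[
d\alpha\,\Pi B=-\tfrac1\pi\ip\cos{\Pi K\zeta}\le-\big(\tfrac1{2\pi}-C\rho\big)\|\zeta\|_1\le-c\|B\| .
\]
All stationary solutions are therefore stable. By Lemma~\ref{energy}, every solution has one of them as a limit point, and so converges to it. This proves Theorem~\ref{t2}. \qed

\medskip
As an illustration, write $n=n_2y^2+n_3y^3+\cdots$. Then $e=n_2h^2+\cdots$, and the cubic term of $\ip{n(Y_h)}\cos=0$ gives
\[
n_3=-\frac23\,n_2^2\left(\frac{2\hat w_0}{\hat w_1-\hat w_0}+\frac{\hat w_2}{\hat w_1-\hat w_2}\right).
\]
For the pure cosine kernel we have $T=0$, and $\mathcal G$ consists of the germs for which $n$ is even.

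\section{Plane attractors with separate excitation and inhibition}

We now return to the rate \eqref{pl} and give inhibition its own timescale. The stationary solutions do not depend on $\tau$, but their stability does.

\begin{theorem}\label{t3}
Consider Eq.~\eqref{two} with the rate \eqref{pl}. Suppose $w=w_{ee}-q$ is strictly decreasing on $[0,\pi]$ and satisfies Eq.~\eqref{cond}.

\emph{(a)} If $\tau s\|Q\|<1$, the network has a global plane attractor.

\emph{(b)} Suppose $q$ is a constant $c>0$, and let $\tau_*>0$ be given by Eq.~\eqref{taustar} below. For $\tau<\tau_*$, every nonzero stationary solution is Lyapunov stable and nearby solutions converge. For $\tau>\tau_*$, every nonzero stationary solution is unstable. Moreover,
\[
\tau_*\le\tau_c:=\frac{\int_\T U_+^2\,dx}{sc\,\big(\int_\T U_+\,dx\big)^2}.
\]
If $\tau_*<\tau_c$, the linearization has a pair of nonzero imaginary eigenvalues at $\tau=\tau_*$.
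\end{theorem}

\subsection{Stability for Fast Inhibition}

Split $f(u)=su_+-\zeta$ as in Section~\ref{stab1}. At any bump centered at $0$, this gives $B=-(W_{ee}\zeta,\tau^{-1}W_{ei}\zeta)$ and
\[
L(\psi,\phi)=\Big(-\psi+sW_{ee}(1_J\psi)-W_{ie}\phi,\ \ \tau^{-1}\big(-\phi+sW_{ei}(1_J\psi)\big)\Big).
\]
The Lipschitz hypothesis of Lemma~\ref{local} holds as before. Since $L$ is a compact perturbation of $\operatorname{diag}(-1,-1/\tau)$, its spectrum in $\re\lambda\ge0$ consists of finitely many eigenvalues of finite multiplicity.

Put $D=H-sQ_J$. Eliminating $\phi$ shows that such a $\lambda$ is an eigenvalue exactly when
\begin{equation}\label{pencil}
(1+\tau\lambda)(\lambda+D)\psi+sQ_J\psi=\tau\lambda^2\psi+\lambda(1+\tau D)\psi+H\psi=0
\end{equation}
has a nonzero solution in $L^2(J)$. By Lemma~\ref{hess}, $\ker L$ is spanned by $y_V=(V,sW_{ei}(1_JV))$ for $V=U,U'$. The functionals
\[
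\ell_V(\psi,\phi)=\ip V{\psi-\tau W_{ie}\phi}_J
\]
satisfy $\ell_V(L(\psi,\phi))=-\ip V{H\psi}_J=0$. By parity, $\ell_U(y_{U'})=\ell_{U'}(y_U)=0$. Suppose that
\begin{equation}\label{pos}
\ell_V(y_V)=\ip VV_J-\tau s\ip V{Q_JV}_J>0\qquad\text{for }V=U,U' .
\end{equation}
Then zero is semisimple, and at the rim $d\alpha\,\Pi$ is a positive multiple of $\ell_U$. Since $\ell_U(B)=-\ip{WU_+}\zeta$, Eq.~\eqref{sign} gives Eq.~\eqref{inward}. Lemma~\ref{local}(a) therefore applies whenever Eq.~\eqref{pos} holds and there is no nonzero eigenvalue in $\re\lambda\ge0$.

If $\tau s\|Q\|<1$, then Eq.~\eqref{pos} holds and $1+\tau D$ is positive definite. Pairing Eq.~\eqref{pencil} with $\bar\psi$ gives a real quadratic equation for $\lambda$. Its first two coefficients are positive and its last is nonnegative, so $\lambda=0$ or $\re\lambda<0$. All bumps are thus stable. Global convergence and stability of the center follow from Lemma~\ref{energy} exactly as in Section~\ref{stab1}. This proves (a).

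\subsection{The Critical Time Constant}

Let $q=c>0$. Then $Q_J$ vanishes on odd functions, so the only odd eigenvalue in $\re\lambda\ge0$ is zero. Eq.~\eqref{pos} is equivalent to $\tau<\tau_c$.

On even functions, $D$ is a rank-one perturbation of $H\ge0$, and
\begin{equation}\label{DU}
DU=-sc\ip1U_J .
\end{equation}
Thus $\ip U{DU}_J<0$, and $D$ has exactly one negative eigenvalue $d_0$, which is simple. If $D\psi=0$, then Eq.~\eqref{DU} gives $\ip1\psi_J=0$. Hence $H\psi=0$, and $\psi=0$ by Lemma~\ref{hess}. So the other eigenvalues $d_1,d_2,\dots$ are positive, and they tend to $1$.

Let $\psi_j$ be a corresponding orthonormal basis of the even functions, and put $\beta_j=sc\ip1{\psi_j}_J^2$. These weights are summable, and $\beta_0>0$ because $H\ge0$. Computing $D^{-1}1$ from Eq.~\eqref{DU} gives
\begin{equation}\label{mom}
\sum_j\frac{\beta_j}{d_j}=-1,\qquad\sum_j\frac{\beta_j}{d_j^2}=\tau_c .
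\end{equation}

The value $\lambda=|d_0|$ is never an eigenvalue. Indeed, pairing Eq.~\eqref{pencil} with $\psi_0$ gives $\ip1\psi_J=0$, so $\psi$ is a multiple of $\psi_0$ and must vanish. For other $\lambda$ with $\re\lambda\ge0$, Eq.~\eqref{pencil} has a nonzero even solution exactly when $1+\tau\lambda+\sum_j\beta_j/(\lambda+d_j)=0$. By Eq.~\eqref{mom}, the nonzero eigenvalues in this half-plane are the nonzero roots of
\begin{equation}\label{G}
\tau=G(\lambda):=\sum_j\frac{\beta_j}{d_j(\lambda+d_j)} .
\end{equation}
On the imaginary axis,
\[
G(i\omega)=\sum_j\frac{\beta_j}{d_j^2+\omega^2}-i\omega\,\Gamma(\omega),\qquad\Gamma(\omega)=\sum_j\frac{\beta_j}{d_j(d_j^2+\omega^2)} .
\]
With $t=1/(d_0^2+\omega^2)$,
\[
(d_0^2+\omega^2)\Gamma(\omega)=\frac{\beta_0}{d_0}+\sum_{j\ge1}\frac{\beta_j}{d_j}\,\frac1{1+(d_j^2-d_0^2)t}.
\]
The right side is convex in $t\in[0,d_0^{-2}]$ and equals $-1$ at $t=0$. Hence $\Gamma$ has exactly one positive zero $\omega_*$ if $\Gamma(0)>0$, and none otherwise. In the latter case put $\omega_*=0$. We define
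\begin{equation}\label{taustar}
\tau_*=\sum_j\frac{\beta_j}{d_j^2+\omega_*^2}\le\tau_c .
\end{equation}

Eq.~\eqref{G} has roots on the imaginary axis only for $\tau=\tau_*$ and $\tau=\tau_c$. In the closed right half-plane, $G$ has one pole and tends to zero at infinity. By the argument principle, the number of roots with positive real part can change only at these two values of $\tau$. It is zero for small $\tau$ by the proof of (a), and hence zero for all $\tau<\tau_*$. Lemma~\ref{local}(a) gives stability in that range.

For instability, note that $G(0)=\tau_c$ and $G(\lambda)\to+\infty$ as $\lambda\uparrow|d_0|$. So there is a positive root for every $\tau>\tau_c$. If $\tau_*<\tau_c$, then $G'(0)=-\Gamma(0)<0$. There is then also a positive root for $\tau=\tau_c$ and for slightly smaller $\tau$. Since the count is constant on $(\tau_*,\tau_c)$, there is an unstable eigenvalue for every $\tau>\tau_*$. Lemma~\ref{local}(b) completes the proof of Theorem~\ref{t3}. \qed

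\subsection{Calculating the Threshold for Cosine Kernels}

Carroll et al (2014) used $w_{ee}=\bar w_{ee}(1+\cos x)$, $w_{ei}=\bar w_{ei}(1+\cos x)$ and $w_{ie}=\bar w_{ie}$, with positive coefficients. Then $c=2\pi\bar w_{ei}\bar w_{ie}$, and their balance condition is $c=\bar w_{ee}$. Theorem~\ref{t3} applies throughout the range
\[
\tfrac12\bar w_{ee}<c<2\bar w_{ee},
\]
with $s$ and $a$ determined by Eq.~\eqref{cos} for $w_0=\bar w_{ee}-c$ and $w_1=\bar w_{ee}$.

Write $S_a=\sin a$ and $C_a=\cos a$. The operator $D$ preserves $\operatorname{span}\{1,\cos x\}$, so only two eigenvalues enter Eq.~\eqref{G}. Their sum is
\[
d_0+d_1=2-s\bar w_{ee}(3a+S_aC_a)=-\frac{a+3S_aC_a}{a-S_aC_a}<0 .
\]
Eq.~\eqref{G} becomes $\tau\lambda^2+\big(1+\tau(d_0+d_1)\big)\lambda+|d_0|d_1(\tau_c-\tau)=0$. Both roots are stable exactly when all coefficients are positive. Hence
\[
\tau_*=\min\left\{\frac{(a-S_aC_a)(a-3S_aC_a+2aC_a^2)}{2(S_a-aC_a)(2S_a-aC_a-S_aC_a^2)},\ \frac{a-S_aC_a}{a+3S_aC_a}\right\},
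\]
where the first entry is $\tau_c$.

At balance, $a=\pi/2$ and $\tau_*=\pi^2/16$. The linear threshold of Carroll et al is thus the threshold for nonlinear stability, and their disc is a global plane attractor for $\tau<1/4$. For $a=2\pi/3$ we get $\tau_*\approx1.14$, so inhibition may be slower than excitation. As $a\to\pi$, the two entries tend to $3/2$ and $1$. Wide bumps therefore lose stability through an oscillatory mode, which does not happen at balance.

\section{Discussion}

A ring network can store position and certainty together without a cosine kernel, without exact cancellation of mean excitation, and without a linear firing rate. With the piecewise linear rate, every strictly unimodal kernel satisfying two inequalities has exactly one suitable gain. With analytic rates, every kernel with a positive, strictly dominant first mode admits an infinite-dimensional family of suitable germs. In both cases every solution of the single population model settles at one point of the disc.

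These networks are still finely tuned, and the theorems specify the tuning that is required. They do not provide the structural robustness of the discrete models of Cihak and Kilpatrick (2024). Theorem~\ref{t2} is local in amplitude, and does not say how far a given germ can be continued. For two populations we have proved global attraction only when $\tau s\|Q\|<1$. Between that bound and $\tau_*$ our result is local and concerns the nonzero bumps, and we make no stability claim at $\tau_*$ itself. We have also not treated noise. It would be interesting to know whether the free function in Theorem~\ref{t2} can be chosen to control how positional diffusion depends on stored certainty.

\section*{References}
\begingroup\small\parindent=0pt\parskip=3pt

Ahmed B, Cihak H, Handy G (2026) Stability and wandering of bumps in neural fields with interneuron subtypes. arXiv:2609.13074

Amari S (1977) Dynamics of pattern formation in lateral-inhibition type neural fields. Biol Cybern 27:77--87

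Baernstein A, Taylor BA (1976) Spherical rearrangements, subharmonic functions, and $*$-functions in $n$-space. Duke Math J 43:245--268

Basso MA, Wurtz RH (1997) Modulation of neuronal activity by target uncertainty. Nature 389:66--69

Ben-Yishai R, Bar-Or RL, Sompolinsky H (1995) Theory of orientation tuning in visual cortex. Proc Natl Acad Sci USA 92:3844--3848

Burger M, Di Francesco M, Franek M (2013) Stationary states of quadratic diffusion equations with long-range attraction. Commun Math Sci 11:709--738

Carroll S, Josi\'c K, Kilpatrick ZP (2014) Encoding certainty in bump attractors. J Comput Neurosci 37:29--48. Our comparisons refer to the preprint, arXiv:1308.5050

Cihak HL, Eissa TL, Kilpatrick ZP (2022) Distinct excitatory and inhibitory bump wandering in a stochastic neural field. SIAM J Appl Dyn Syst 21:2579--2609

Cihak HL, Kilpatrick ZP (2024) Robustly encoding certainty in a metastable neural circuit model. Phys Rev E 110; arXiv:2405.13182

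Cohen MA, Grossberg S (1983) Absolute stability of global pattern formation and parallel memory storage by competitive neural networks. IEEE Trans Syst Man Cybern 13:815--826

Compte A, Brunel N, Goldman-Rakic PS, Wang XJ (2000) Synaptic mechanisms and network dynamics underlying spatial working memory in a cortical network model. Cereb Cortex 10:910--923

Funahashi S, Bruce CJ, Goldman-Rakic PS (1989) Mnemonic coding of visual space in the monkey's dorsolateral prefrontal cortex. J Neurophysiol 61:331--349

Hahnloser RHR, Seung HS, Slotine JJ (2003) Permitted and forbidden sets in symmetric threshold-linear networks. Neural Comput 15:621--638

Hansel D, Sompolinsky H (1998) Modeling feature selectivity in local cortical circuits. In: Koch C, Segev I (eds) Methods in Neuronal Modeling, 2nd edn. MIT Press

Hardy GH, Littlewood JE (1932) Some properties of fractional integrals II. Math Z 34:403--439

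Herrmann M, Matthies K (2020) A uniqueness result for a simple superlinear eigenvalue problem. arXiv:2004.00829

Hopfield JJ (1984) Neurons with graded response have collective computational properties like those of two-state neurons. Proc Natl Acad Sci USA 81:3088--3092

Kutschireiter A, Basnak MA, Wilson RI, Drugowitsch J (2023) Bayesian inference in ring attractor networks. Proc Natl Acad Sci USA 120:e2210622120

Osgood B, Phillips R, Sarnak P (1988) Extremals of determinants of Laplacians. J Funct Anal 80:148--211

Pr\"uss J, Simonett G, Zacher R (2009) On convergence of solutions to equilibria for quasilinear parabolic problems. J Differ Equ 246:3902--3931

Urabe M (1961) Potential forces which yield periodic motions of a fixed period. J Math Mech 10:569--578

Wojtak W, Coombes S, Avitabile D, Bicho E, Erlhagen W (2021) A dynamic neural field model of continuous input integration. Biol Cybern 115:451--471

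\endgroup
\end{document}
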